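\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rone}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{The Facility Advantage in the One-Round Discrete Voronoi Game in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Facility Advantage in Higher Dimensions}
\institute{}

\maketitle

\begin{abstract}
Two players compete for $n$ voters in a metric space $X$. Player $\PP$ opens $k$
facilities, player $\QQ$ answers with $\ell$, and $\QQ$ takes the voters that
are strictly closer to its facilities. The \emph{facility advantage}
$k^\ast_X(\ell)$ is the least $k$ with which $\PP$ keeps half of the voters on
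every instance. Maharaj studied it on a line, where $k^\ast(1)=1$ is the median
voter theorem. We study it in arbitrary dimension.

First, we determine all finite-dimensional normed spaces with $k^\ast_X(1)=1$.
There is exactly one in each dimension, up to isometry: $\Rone^d$ with the
maximum norm. In that space the points that lose no pairwise vote are precisely
the points of least total distance to the voters. Under every other norm some
instance with at most five voters has no majority point.

Second, we bound the Euclidean facility advantage in high dimension to within a
factor of about $1.5$ for large $\ell$. We prove $k^\ast(\ell)\ge3\ell-2$ when
$d\ge4\ell^2-2$, and $k^\ast(\ell)\ge(3-O(d^{-1/2}))\ell-O(\sqrt d)$ for all $d$
and $\ell$. Adapting a method from committee elections, we obtain
$k^\ast_X(\ell)\le\lceil4.46\,\ell\rceil$ in every metric space with compact
closed balls. We also show that two facilities do not suffice against one in
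Euclidean dimension $20$ or more. The exact Euclidean constant remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Voronoi game two firms open facilities and every customer goes to the
nearest one. Ahn et al.~\cite{ahn} introduced the game with alternating moves,
and Cheong et al.~\cite{cheong} the \emph{one-round} game, in which the second
player sees the whole placement of the first. In the \emph{discrete} version the
customers form a finite multiset $V=\{v_1,\dots,v_n\}$ of \emph{voters} in a
metric space $X$. Player $\PP$ chooses a set $P\subseteq X$ of at most $k$
points, and then player $\QQ$ chooses a set $Q\subseteq X$ of at most $\ell$
points. The voters kept by $\PP$ and the value of the game are
\begin{align*}
  V[P\succ Q]&:=\{v\in V:\ \dist(v,P)\le\dist(v,Q)\},\\
  \Gamma_{k,\ell}(V)&:=\max_{|P|\le k}\ \min_{|Q|\le\ell}\ \bigl|V[P\succ Q]\bigr| .
\end{align*}
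Following Maharaj~\cite{maharaj}, we define the \emph{facility advantage} of $X$
as
\[
  k^\ast_X(\ell):=\min\{k\ge1:\ \Gamma_{k,\ell}(V)\ge n/2
  \text{ for every finite multiset $V$ in $X$}\}.
\]
For the Euclidean space $\Rone^d$ we write $k^\ast_d(\ell)$.

Maharaj proved $k^\ast_1(\ell)\le2\ell-1$ for all $\ell$ and
$k^\ast_1(\ell)\ge\ell+1$ for $2\le\ell\le6$. Earlier, Banik, De Carufel,
Maheshwari and Smid~\cite{banik} had used $\epsilon$-nets to obtain linear upper
bounds for $d=2,3$; their planar estimate gives $k^\ast_2(\ell)\le84\ell$. De
Berg and van Wordragen~\cite{dbvw} improved the planar bounds against a single
facility, and it is now known that $k^\ast_2(1)\le3$~\cite{nets}. Deciding who
wins a given instance is $\Sigma_2^P$-hard already in the plane~\cite{dbkm}.

\paragraph{The same game in voting theory.}
A winning move for $k=\ell=1$ is a \emph{majority point}: no rival is strictly
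closer to more than half of the voters. A stronger notion is a \emph{plurality
point}. This is a point $p$ such that, for every $q$, at least as many voters
are strictly closer to $p$ as are strictly closer to $q$. Majority points always
exist on a line~\cite{black}, on a tree~\cite{hansenthisse} and in the
rectilinear plane~\cite{wendell}. In the Euclidean plane they require strong
symmetry~\cite{plott}, and under the rectilinear norm they can fail to exist
from dimension three on, as in the Ostrogorski paradox~\cite{rae}. Other
networks are treated by Bandelt~\cite{bandelt} and other norms by
Durier~\cite{durier}.

For $\ell=1$ and larger $k$, a winning move is a \emph{Condorcet winning set},
up to the treatment of ties; see de Azevedo and Hennebelle~\cite{azevedo} for
this connection. In an arbitrary election with finitely many candidates such
sets exist with size $32$ by Jiang, Munagala and Wang~\cite{jmw}, size $6$ by
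Charikar et al.~\cite{charikar}, and size $5$ by Song, Nguyen and
Lin~\cite{snl}. Lower bounds for elections do not carry over to Euclidean
space, because there $\PP$ may use every point and is not confined to a list of
candidates.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{The median voter theorem in higher dimensions
  (Section~\ref{sec:one}).} A finite-dimensional normed space satisfies
  $k^\ast_X(1)=1$ if and only if its unit ball is a parallelotope
  (Theorem~\ref{thm:norms}). The rectilinear plane is therefore the case $d=2$
  of a phenomenon that occurs in every dimension, for the maximum norm only.
  Existence is proved in all finitely hyperconvex metric spaces, where the
  plurality points turn out to be exactly the medians
  (Theorem~\ref{thm:median}). The converse rests on a structure theorem of
  Hansen and Lima~\cite{hansenlima}. We know of no earlier statement of this
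  classification, or of its existence half, for $d\ge3$.

\item \textbf{An upper bound for all spaces (Section~\ref{sec:upper}).} If
  closed balls in $X$ are compact, then
  $k^\ast_X(\ell)\le\lceil4.46\,\ell\rceil$ (Theorem~\ref{thm:upper}). The method
  here is that of~\cite{jmw,charikar,snl}. For a finite space, $5\ell$ already
  follows from~\cite{snl} by regarding $\ell$-sets as candidates. We add the use
  of a fraction of a sampled $\ell$-set and the passage to infinite spaces.

\item \textbf{Euclidean lower bounds (Sections~\ref{sec:lower}
  and~\ref{sec:two}).} The ratio $k^\ast_d(\ell)/\ell$ is at least $3-o(1)$ as
  $d$ and $\ell$ grow (Theorem~\ref{thm:lower}), so the bound $2\ell-1$ for the
  line does not extend to high dimension. For $k>\ell$ the same instances show
  that the share $\frac12\cdot\frac{k-\ell}{k+\ell}$, which $\PP$ can always
  keep, cannot be raised above $\frac{k-\ell+2}{k+\ell+2}$ uniformly in $d$. A
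  separate construction with $27$ voters gives $k^\ast_d(1)\ge3$ for $d\ge20$
  (Theorem~\ref{thm:two}).
\end{enumerate}

Only the first of these results is an exact answer; Table~\ref{tab:summary}
shows the gaps that remain. All normed spaces are real. We write $L_\infty^d$
and $L_1^d$ for $\Rone^d$ with the maximum norm and the rectilinear norm, and
$|\cdot|$ for the Euclidean norm. Voters are counted with multiplicity.

\section{The Structure of the Responder}
\label{sec:structure}

Beyond the line the responder's optimum has no simple formula. For our lower
bounds three elementary facts about its moves are enough. They are standard, and
their proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Pairs]
\label{lem:pair}
Let $a,b$ be points of a normed space and let $s,t>0$ satisfy $s+t>\|a-b\|$.
Then some $q$ on the segment $ab$ has $\|q-a\|<s$ and $\|q-b\|<t$.
\end{lemma}

\begin{lemma}[Projections]
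\label{lem:proj}
Let $Y$ be the range of a linear projection of norm one in a normed space $X$,
and let $V$ lie in $Y$. Then the value $\Gamma_{k,\ell}(V)$ in $X$ is at most
its value in $Y$. In particular $k^\ast_d(\ell)$ is non-decreasing in $d$.
\end{lemma}

The \emph{cell} of a facility $p\in P$ consists of the voters for which $p$ is a
nearest point of $P$. A voter may lie in several cells.

\begin{lemma}[Shadowing]
\label{lem:shadow}
Let $S$ be a non-empty multiset of voters in Euclidean space, and let $p\in P$.
\begin{enumerate}
\item[(a)] The point $q\in\conv S$ nearest to $p$ satisfies
  $|v-q|^2\le|v-p|^2-|p-q|^2$ for all $v\in S$. Hence, if $S$ lies in the cell
  of $p$ and $p\notin\conv S$, one facility wins all of $S$.
\item[(b)] If $S$ lies in the cell of $p$ and its distinct positions are
  affinely independent, one facility wins all of $S$ except the voters at one
  position. If $p\in\conv S$, this may be any position at which $p$ has a
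  positive barycentric coordinate.
\end{enumerate}
\end{lemma}

\section{One Facility Each}
\label{sec:one}

A metric space is \emph{finitely hyperconvex} (cf.~\cite{ap}) if finitely many
closed balls $B(x_i,r_i)$ have a common point whenever
$r_i+r_j\ge\dist(x_i,x_j)$ for all $i,j$. The space $L_\infty^d$ has this
property: its balls are products of intervals, and pairwise intersecting
intervals have a common point. A \emph{median} of $V$ is a point minimising
$\sum_i\dist(v_i,\cdot)$.

Call a vector $r\in\Rone^n$ \emph{feasible} if
\begin{equation}
\label{eq:feasible}
  r_i+r_j\ \ge\ \dist(v_i,v_j)\qquad\text{for all }1\le i,j\le n .
\end{equation}
The case $i=j$ says that $r\ge0$. For every point $p$ the vector
$r^p:=(\dist(v_i,p))_i$ is feasible. In a finitely hyperconvex space every
feasible $r$ satisfies $r\ge r^p$ for some $p$. Finding a median therefore
amounts to minimising $\sum_ir_i$ subject to~\eqref{eq:feasible}, a formulation
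known for the maximum norm (see~\cite{hatzl}). What connects it with voting is
that a feasible direction remains feasible when each coordinate is replaced by
its sign. A count of votes then becomes a change in total distance.

\begin{theorem}
\label{thm:median}
In a finitely hyperconvex metric space every non-empty finite multiset $V$ has a
median, and the medians of $V$ are exactly its plurality points. In particular
$k^\ast_X(1)=1$.
\end{theorem}

\begin{proof}
The linear programme above has an optimal solution $r^\circ$. Any point $p$ with
$r^p\le r^\circ$ is a median. Moreover, a point $p$ is a median if and only if
$r^p$ is an optimal solution.

Fix a point $p$. Call a pair $(i,j)$, possibly with $i=j$, \emph{tight} if $r^p$
satisfies~\eqref{eq:feasible} for it with equality. Let $q$ be any other point,
put $\Delta:=r^q-r^p$, and for $t\ge0$ define $s^t\in\{-1,0,1\}^n$ by
\[
  s^t_i:=\begin{cases}\sgn\Delta_i&\text{if }|\Delta_i|>t,\\
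                      0&\text{otherwise.}\end{cases}
\]
For a tight pair, feasibility of $r^q$ gives $\Delta_i+\Delta_j\ge0$. So
$\Delta_i<-t$ forces $\Delta_j>t$, and likewise with $i,j$ exchanged. Hence
$s^t_i+s^t_j\ge0$. The other constraints have positive slack, and therefore
\begin{equation}
\label{eq:sign}
  r^p+\varepsilon s^t\ \text{ is feasible for all sufficiently small }
  \varepsilon>0 .
\end{equation}

Suppose that $p$ is a median. By~\eqref{eq:sign} with $t=0$ and the optimality
of $r^p$, we have $\sum_i\sgn\Delta_i\ge0$. This says that at least as many
voters are strictly closer to $p$ as to $q$. Thus $p$ is a plurality point, and
$q$ wins at most $n/2$ voters.

Suppose that $p$ is not a median, and let $q$ be one. Since
$\int_0^\infty\sum_is^t_i\,dt=\sum_i\Delta_i<0$, some $t$ has $\sum_is^t_i<0$.
By~\eqref{eq:sign} and hyperconvexity there is a point $q'$ with
$r^{q'}\le r^p+\varepsilon s^t$. Every voter with $s^t_i=-1$ is strictly closer
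to $q'$, and only voters with $s^t_i=1$ can be strictly closer to $p$. So $p$ is
not a plurality point. \qed
\end{proof}

In $L_\infty^d$ this yields a plurality point in polynomial time for rational
input, even when $d$ is part of the input. Solve the linear programme, and take
$\max_i(v_{i,c}-r^\circ_i)$ as the $c$-th coordinate.

For the converse we use the following result. The spaces $Y\oplus_1Z$ and
$Y\oplus_\infty Z$ are $Y\times Z$ with the norms $\|y\|+\|z\|$ and
$\max\{\|y\|,\|z\|\}$.

\begin{lemma}[Hansen and Lima~\cite{hansenlima}]
\label{lem:hl}
Let $X$ be a normed space of finite dimension at least $2$ in which any three
pairwise intersecting closed balls have a common point. Then $X$ is linearly
isometric to $Y\oplus_1Z$ or to $Y\oplus_\infty Z$ for some non-zero normed
spaces $Y,Z$.
\end{lemma}

\begin{lemma}[Three voters]
\label{lem:three}
If every three voters in a normed space have a majority point, then any three
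pairwise intersecting closed balls in it have a common point.
\end{lemma}

\begin{proof}
Let the balls be $B(v_i,r_i)$, $i=1,2,3$. Let $p$ be a majority point of the
centres, and put $s_i:=\|v_i-p\|$. Suppose that $s_i+s_j>\|v_i-v_j\|$ for some
$i\ne j$. Then $s_i,s_j>0$, and Lemma~\ref{lem:pair} gives a point winning two
of the three voters, which is impossible. Hence
$s_i+s_j=\|v_i-v_j\|\le r_i+r_j$ for $i\ne j$.

If $s_i\le r_i$ for all $i$, then $p$ lies in all three balls. Otherwise say
$t:=s_1-r_1>0$, and move $p$ by the distance $t$ towards $v_1$. The new point is
at distance $r_1$ from $v_1$ and at distance at most $s_j+t\le r_j$ from $v_j$
for $j=2,3$. \qed
\end{proof}

The next instance is the usual one for the Ostrogorski paradox~\cite{rae}.

\begin{lemma}[Five voters]
\label{lem:five}
In $L_1^3$, the voters $(1,1,0)$, $(1,0,1)$, $(0,1,1)$, $(0,0,0)$, $(0,0,0)$
have no majority point.
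\end{lemma}

\begin{proof}
Each coordinate vanishes for three of the voters. If $p$ has a non-zero
coordinate, setting it to zero wins these three. If $p=0$, the point $(1,1,1)$
wins the first three voters. \qed
\end{proof}

\begin{theorem}
\label{thm:norms}
For a normed space $X$ of finite dimension $d\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is linearly isometric to $L_\infty^d$.
\item[(ii)] Every finite multiset of voters in $X$ has a plurality point.
\item[(iii)] $k^\ast_X(1)=1$.
\item[(iv)] Every multiset of at most five voters in $X$ has a majority point.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:median} gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. We prove
(iv)$\Rightarrow$(i) by induction on $d$, the case $d=1$ being trivial.

Let $d\ge2$. By Lemmas~\ref{lem:three} and~\ref{lem:hl}, $X$ is $Y\oplus_1Z$ or
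$Y\oplus_\infty Z$. In both cases the coordinate projections have norm one. By
Lemma~\ref{lem:proj} the summands inherit (iv), so by induction $Y=L_\infty^a$
and $Z=L_\infty^b$, say with $a\ge b\ge1$. If $X=Y\oplus_\infty Z$, we are done.

Let $X=Y\oplus_1Z$. The map $(x,y)\mapsto(x+y,x-y)$ is an isometry from $L_1^2$
onto $L_\infty^2$, which settles the case $a=b=1$. If $a\ge2$, keep two
coordinates of $Y$ and one of $Z$ and set the others to zero. This is a
projection of norm one onto $L_\infty^2\oplus_1\Rone$, which is isometric to
$L_1^3$. By Lemmas~\ref{lem:proj} and~\ref{lem:five}, this contradicts (iv).
\qed
\end{proof}

The theorem also exhibits a gap. With one facility each, the worst-case share of
$\QQ$ is at most $1/2$ under the maximum norm. Under any norm not isometric to
it, however close, that share is at least $3/5$.

\section{The Facility Advantage for General $\ell$}
\label{sec:advantage}

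\subsection{An upper bound}
\label{sec:upper}

A metric space is \emph{proper} if its closed balls are compact. This includes
all finite-dimensional normed spaces and all finite connected networks, with
facilities allowed either at the nodes or anywhere on the edges.

The following lemma is the threshold equilibrium behind the committee bounds
of~\cite{jmw,charikar,snl}, applied to $\ell$-tuples. We include a proof that
allows equal distances.

\begin{lemma}[Thresholds]
\label{lem:threshold}
Let $Y\subseteq X$ be finite and non-empty, and let $0<x<1$. There are radii
$r_v$, $v\in V$, and a random tuple $R\in Y^\ell$ such that
\begin{enumerate}
\item[(a)] $\Pr[\dist(v,R)\le r_v]\ge x$ for every voter $v$;
\item[(b)] for every $Q\in Y^\ell$, at most $xn$ voters satisfy
  $\dist(v,Q)<r_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\varepsilon<1-x$ so that $(xn,(x+\varepsilon)n]$ contains no integer.
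Let $g:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,x]$ and to $0$ on
$[x+\varepsilon,1]$. For a probability distribution $y$ on $Y^\ell$ put
\[
  F_{v,y}(r):=\Pr_{R\sim y}[\dist(v,R)\le r],\qquad
  \sigma_y(Q):=\sum_{v\in V}g\bigl(F_{v,y}(\dist(v,Q))\bigr).
\]
Each $\sigma_y(Q)$ is continuous in $y$. The correspondence that sends $y$ to
the distributions supported on the maximisers of $\sigma_y$ thus has a closed
graph and non-empty convex values. By Kakutani's theorem it has a fixed point
$y$. Let $R\sim y$.

A random variable $D$ with distribution function $F$ satisfies
$\Pr[F(D)<u]\le u$. Therefore
\[
  \max_Q\sigma_y(Q)=\mathbb{E}\,\sigma_y(R)\le(x+\varepsilon)n .
\]
Put $r_v:=\min\{r:F_{v,y}(r)\ge x\}$, so that (a) holds. A voter with
$\dist(v,Q)<r_v$ contributes $1$ to $\sigma_y(Q)$. The number of such voters is
an integer not exceeding $(x+\varepsilon)n$, which gives (b). \qed
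\end{proof}

\begin{theorem}
\label{thm:upper}
Let $X$ be proper. Write $k=j\ell+s$ with integers $j\ge1$ and $0\le s\le\ell$,
and put $\theta:=s/\ell$. For every $V$ and every $0<x<1$,
\begin{equation}
\label{eq:upper}
  \Gamma_{k,\ell}(V)\ \ge\ \bigl(1-x-(1-x)^j(1-\theta x)\bigr)\,n .
\end{equation}
In particular $k^\ast_X(\ell)\le\lceil4.46\,\ell\rceil$, and
$\Gamma_{k,\ell}(V)\ge\frac12\cdot\frac{k-\ell}{k+\ell}\,n$ for all $k\ge\ell$.
\end{theorem}

\begin{proof}
Put $\alpha:=x+(1-x)^j(1-\theta x)$.

\emph{Finitely many sites.} Suppose first that both players are confined to a
finite set $Y$, and apply Lemma~\ref{lem:threshold}. Draw $j+1$ independent
copies of $R$. Let $P$ consist of the first $j$ copies and of $s$ uniformly
chosen entries of the last. Any given entry of the last copy is retained with
probability $\theta$, so
\[
  \Pr[\dist(v,P)>r_v]\ \le\ (1-x)^j(1-\theta x)=\alpha-x .
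\]
Fix an outcome with at most $(\alpha-x)n$ such voters. Every other voter won by
a reply $Q$ has $\dist(v,Q)<r_v$. So $Q$ wins at most $\alpha n$ voters.

\emph{Proper spaces.} Let $K$ be the closed ball about $v_1$ whose radius is
twice the diameter of $V$. A point outside $K$ is farther from every voter than
$v_1$ is, so $\QQ$ loses nothing by playing in $K$. Suppose that every
$P\in K^k$ admits a reply in $K^\ell$ winning more than $\alpha n$ voters. For a
fixed reply this is an open condition on $P$, since voters are won by strict
inequalities. By compactness, finitely many replies suffice for all of $K^k$.
Taking for $Y$ the set of their points contradicts the finite case. This
proves~\eqref{eq:upper}.

\emph{The two consequences.} For $k=\lceil4.46\,\ell\rceil$ take $j=4$, so that
$\theta\ge0.46$, and take $x=0.35$. Then
$\alpha\le0.35+0.65^4\cdot0.839<0.4998$. For the second claim take $x=1/2$. We
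have $(1-\theta/2)(j+1+\theta)\le j+1\le2^j$, whence
\[
  1-\alpha=\frac12-2^{-j}\Bigl(1-\frac\theta2\Bigr)
  \ \ge\ \frac12-\frac1{j+1+\theta}=\frac12\cdot\frac{k-\ell}{k+\ell}.
\]
This completes the proof. \qed
\end{proof}

\subsection{A Euclidean lower bound}
\label{sec:lower}

By Lemma~\ref{lem:shadow}, a single facility protects almost nothing of a
cluster of affinely independent voters. Player $\PP$ would therefore like to put
two facilities in some clusters and none in the others. We arrange the clusters
so that this does not pay: one facility of $\QQ$ can collect many abandoned
clusters at once. Distant clusters have been used to force an uneven allocation
before, in~\cite{micha} and, for rankings, in~\cite{jmw}.

Let $e_i$ and $f_{i,a}$ be orthonormal vectors. A \emph{group} consists of the
$bN$ voters
\[
  \sqrt{99/2}\;e_i+\sqrt{1/2}\;f_{i,a},\qquad 1\le i\le b,\quad 1\le a\le N,
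\]
and the $N$ voters with the same $i$ form a \emph{cluster}. Two voters are at
distance $1$ if they share a cluster, and at distance $10$ otherwise. The voters
of a group are affinely independent, so they fit isometrically in
$\Rone^{bN-1}$. By symmetry they have a common distance $\rho$ from their
centroid. The mean squared distance from one voter to all the voters of the
group is $2\rho^2$, so $\rho\le\sqrt{50}<8$.

The instance $F(g,b,N)$ consists of $g$ translated groups in $\Rone^{bN-1}$ at
mutual distance at least $16$. It has $m:=gb$ clusters and $n=mN$ voters.

\begin{lemma}[Clusters]
\label{lem:clusters}
Let $N\ge2$ and $1\le k\le2m-\ell-g$. On $F(g,b,N)$, player $\QQ$ can win at
least $\min\{\ell,m\}\cdot(N-1)$ voters against every $P$.
\end{lemma}

\begin{proof}
Call a facility of $\PP$ \emph{near} a cluster if it is within distance $2$ of
one of its voters. It is then at distance at least $8$ from every voter outside
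that cluster.

If at most one facility is near a cluster, one facility of $\QQ$ wins at least
$N-1$ of its voters. Indeed, if all of them are at distance more than $1$ from
$P$, then $\QQ$ wins the whole cluster by standing on one of them. Otherwise
some $p\in P$ is within distance $1$ of one voter, and so within distance $2$ of
all. No other facility is near the cluster, so the cluster lies in the cell of
$p$ and Lemma~\ref{lem:shadow}(b) applies.

Put $h:=\min\{\ell,m\}$, and call \emph{targets} the $h$ clusters with the
fewest near facilities. If each target has at most one, we are done. Otherwise
each of the other $m-h$ clusters has at least two. Call a facility \emph{free}
if it is near none of those $m-h$ clusters. The number $f$ of free facilities
satisfies
\[
  f\ \le\ k-2(m-h)\ \le\ 2h-\ell-g\ \le\ h-g .
\]

Player $\QQ$ first occupies the centroids of the $g$ groups. This wins every
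voter at distance at least $8$ from $P$. Every other target voter has a nearest
facility at distance less than $8$, and that facility is free. For a free
facility $p$, the target voters in its cell at distance less than $8$ from it
all belong to one group. They are therefore affinely independent, and by
Lemma~\ref{lem:shadow}(b) one facility wins all but one of them. In total $\QQ$
uses at most $g+f\le\ell$ facilities and wins at least $hN-f\ge h(N-1)$ voters.
\qed
\end{proof}

\begin{theorem}
\label{thm:lower}
In Euclidean space the following hold.
\begin{enumerate}
\item[(a)] $k^\ast_d(\ell)\ge3\ell-2$ whenever $d\ge4\ell^2-2$.
\item[(b)] $k^\ast_d(\ell)\ge(3-6/t)\,\ell-2t$ for every $\ell$ and every
  integer $t$ with $1\le t\le\sqrt{d+1}$.
\item[(c)] If $k\ge\ell$, $N\ge2$ and $d\ge(k+1)N$, then some $V$ in $\Rone^d$
  has
  \[
    \Gamma_{k,\ell}(V)\ \le\ \Bigl(\frac{k-\ell+2}{k+\ell+2}+\frac1N\Bigr)n .
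  \]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj} it suffices to find instances of dimension at most $d$.

(a) We may assume $\ell\ge2$. Apply Lemma~\ref{lem:clusters} with $g=1$,
$b=2\ell-1$, $N=2\ell+1$ and $k=3\ell-3$. Player $\QQ$ wins at least $2\ell^2$
of the $4\ell^2-1$ voters.

(b) We may assume $t\ge3$. Take $b=N=t$,
$g=\lceil2\ell(t-1)/t^2\rceil-1$ and $k=g(2t-1)-\ell$. Then
\[
  k\ \ge\ \Bigl(\frac{2\ell(t-1)}{t^2}-1\Bigr)(2t-1)-\ell
  \ \ge\ \Bigl(3-\frac6t\Bigr)\ell-2t .
\]
If $k\le0$ there is nothing to prove. Otherwise $g\ge1$ and
Lemma~\ref{lem:clusters} applies. We have $\ell(t-1)>gt^2/2=n/2$ by the choice
of $g$, and $m(t-1)>n/2$ because $t\ge3$. So $\QQ$ wins a strict majority.

(c) Take $g=1$ and $b=m=\lceil(k+\ell+1)/2\rceil$. Then $k\le2m-\ell-1$ and
$\ell\le m\le(k+\ell+2)/2\le k+1$. By Lemma~\ref{lem:clusters}, the share of
$\QQ$ is at least $\frac\ell m(1-\frac1N)\ge\frac{2\ell}{k+\ell+2}-\frac1N$.
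\qed
\end{proof}

\subsection{Two facilities do not suffice against one}
\label{sec:two}

Theorem~\ref{thm:lower}(a) is trivial for $\ell=1$. Against two facilities,
shadowing alone yields no majority, because $\PP$ can divide the voters evenly
by letting the bisector cut through a cluster. The next instance punishes every
such cut. One of its three clusters is coarse and cannot be divided evenly. The
other two are so fine that $\QQ$, by giving up part of the coarse cluster, can
win both halves of a divided one.

Put $\delta:=10^{-3}$ and $\eta:=\delta^4$. In $\Rone^{20}$ let $abc$ be an
equilateral triangle of side $1$ in the plane of the first two coordinates.
Denote the remaining coordinate vectors by
$e_1,\dots,e_8,f_1,\dots,f_8,g_2,g_3$, and define
\begin{align*}
  A&:=\{a,\ a+\eta e_1,\ \dots,\ a+\eta e_8\},\\
  B&:=\{b,\ b+\eta f_1,\ \dots,\ b+\eta f_8\},\\
  C&:=\{c_1,c_2,c_3\}=\{c,\ c+\delta g_2,\ c+\delta g_3\}.
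\end{align*}
Each point of $A\cup B$ carries one voter and each point of $C$ carries three.
So each cluster has nine voters, and the $21$ positions are affinely
independent.

\begin{theorem}
\label{thm:two}
Against any two facilities, one facility wins at least $14$ of these $27$
voters. Hence $k^\ast_d(1)\ge3$ for every $d\ge20$.
\end{theorem}

\begin{proof}
Suppose that no reply to $P=\{p,p'\}$ wins $14$ voters, and write
$r(x):=\dist(x,P)$. We begin with two observations.

\emph{(1) For any two distinct $u,w\in\{a,b,c\}$ we have
$r(u)+r(w)\le1+4\delta$.} Otherwise $r(u),r(w)>2\delta$, because
$|r(u)-r(w)|\le1$. Lemma~\ref{lem:pair} then gives $q$ with
$|q-u|<r(u)-2\delta$ and $|q-w|<r(w)-2\delta$. A voter $v$ within distance
$\delta$ of $u$ has $|v-q|<r(u)-\delta\le r(v)$, and likewise for $w$. So $q$
wins $18$ voters.

\emph{(2) No point $z$ of the segment $ac$ is within distance $1/10$ of both
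facilities.} Otherwise $r(b)\ge\sqrt3/2-1/10$ and
$\max\{r(a),r(c)\}\ge2/5$, contrary to~(1).

\emph{Case 1: each of $A$ and $B$ lies in a single cell.} If it is the same
cell, Lemma~\ref{lem:shadow}(b) wins $17$ voters. So $A$ and $B$ lie in
different cells, one of which also contains two points of $C$. By symmetry,
assume that the cell of $p$ contains a set $S$ consisting of $A$ and two points
of $C$. This set carries $15$ voters.

If $p\notin\conv S$, or if $p\in\conv S$ has a positive barycentric coordinate
at a point of $A$, Lemma~\ref{lem:shadow} wins at least $14$ of them. Hence
$p\in\conv C$. By~(2) we then have $|p'-c|>1/10$, so all of $A\cup C$ lies in
the cell of $p$. Now Lemma~\ref{lem:shadow}(b) wins at least $15$ voters, a
contradiction.

\smallskip
By symmetry we may assume from now on that $A$ lies in neither cell. The
function $v\mapsto|v-p|-|v-p'|$ is $2$-Lipschitz and takes both signs on $A$,
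whose diameter is $\sqrt2\,\eta$. Therefore
\begin{equation}
\label{eq:split}
  |v-x|\ \le\ r(v)+3\eta\qquad\text{for all }v\in A,\ x\in P .
\end{equation}

\emph{Case 2: $C$ also lies in neither cell.} The same argument gives
$|c-x|\le r(c)+3\delta$ for $x\in P$. Put $\tau:=\min\{r(a),1\}$ and
$z:=(1-\tau)a+\tau c$. By~(1), each $x\in P$ satisfies $|x-a|\le\tau+7\delta$
and $|x-c|\le1-\tau+7\delta$. Consequently
\begin{align*}
  |x-z|^2&=(1-\tau)|x-a|^2+\tau|x-c|^2-\tau(1-\tau)\\
         &\le28\tau(1-\tau)\delta+49\delta^2\ \le\ 7\delta+49\delta^2\ <\ 1/100,
\end{align*}
contrary to~(2).

\emph{Case 3: $C$ lies in one cell, say that of $p$.} For $i=1,2,3$ the set
$S_i:=(A\cup C)\setminus\{c_i\}$ carries $15$ voters. Let $q_i$ be the point of
$\conv S_i$ nearest to $p$. For $v\in A$ we have $r(v)\le1+5\delta$ by~(1), so
\eqref{eq:split} gives $|v-p|^2\le r(v)^2+7\eta$. For $v\in C$ we have
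$|v-p|=r(v)$. By Lemma~\ref{lem:shadow}(a), $q_i$ would win all of $S_i$ if
$|p-q_i|^2>7\eta$. Hence $|p-q_i|<3\delta^2$ for each $i$.

For $i=2,3$, the barycentric coordinate of $q_1$ at $c_i$ is
$\langle q_1,g_i\rangle/\delta$. Since $\langle q_i,g_i\rangle=0$ and
$|q_1-q_i|<6\delta^2$, this coordinate is less than $6\delta$. The rest of the
barycentric weight of $q_1$ is on $A$. Thus
\[
  |p-a|\ \le\ |p-q_1|+|q_1-a|\ \le\ 3\delta^2+\eta+12\delta(1+\delta)\ <\ 1/50 .
\]
By~\eqref{eq:split}, also $|p'-a|<1/50+3\eta$. This contradicts~(2) with $z=a$.

The claim for $d>20$ follows from Lemma~\ref{lem:proj}. \qed
\end{proof}

\begin{table}[t]
\centering
\caption{Bounds on the facility advantage. The upper bound $5$ comes
from~\cite{snl} and is the case $\ell=1$ of Theorem~\ref{thm:upper}. The planar
upper bound $3$ is from~\cite{nets}.}
\label{tab:summary}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}
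\toprule
space & $\ell$ & lower bound & upper bound\\
\midrule
maximum norm, any $d$ & $1$ & $\mathbf{1}$ & $\mathbf{1}$\\
any norm not isometric to it & $1$ & $2$ & $5$\\
Euclidean, $d=2$ & $1$ & $2$ & $3$\\
Euclidean, $d\ge20$ & $1$ & $3$ & $5$\\
\midrule
Euclidean, $d\ge4\ell^2-2$ & any & $3\ell-2$ & $\lceil4.46\,\ell\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:concl}

The failure of majority rule in several dimensions depends on the norm. Under
the maximum norm the first player wins with one facility against one in every
dimension, and among finite-dimensional normed spaces this property
characterises that norm. Under the Euclidean norm a higher dimension does raise
the facility advantage, from less than $2\ell$ on the line to at least
$3\ell-2$, but never beyond $\lceil4.46\,\ell\rceil$.

We leave three questions open. (1) Is $k^\ast_d(\ell)\le3\ell$ for all $d$ and
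$\ell$? Our upper bound makes no use of Euclidean geometry. (2) Does the bound
$2\ell-1$ of~\cite{maharaj} hold in $L_\infty^d$ for every $d$?
Theorem~\ref{thm:median} is the case $\ell=1$. (3) What is the least dimension
in which two Euclidean facilities fail against one? It lies between $2$ and
$20$, and we could not decide the planar case.

\paragraph{Use of AI tools.} This paper was written by an AI system. None of the
proofs depends on a computer calculation.

\begin{thebibliography}{99}

\bibitem{ahn}
Ahn, H.-K., Cheng, S.-W., Cheong, O., Golin, M., van Oostrum, R.: Competitive
facility location: the Voronoi game. Theoret. Comput. Sci. \textbf{310},
457--467 (2004)

\bibitem{ap}
Aronszajn, N., Panitchpakdi, P.: Extension of uniformly continuous
transformations and hyperconvex metric spaces. Pacific J. Math. \textbf{6},
405--439 (1956)

\bibitem{azevedo}
de Azevedo, G., Hennebelle, U.: Condorcet-winning sets and peer selection in
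planar metric elections. arXiv:2608.27653 (2026)

\bibitem{bandelt}
Bandelt, H.-J.: Networks with Condorcet solutions. European J. Oper. Res.
\textbf{20}, 314--326 (1985)

\bibitem{banik}
Banik, A., De Carufel, J.-L., Maheshwari, A., Smid, M.: Discrete Voronoi games
and $\epsilon$-nets, in two and three dimensions. Comput. Geom. \textbf{55}
(2016); arXiv:1501.04843

\bibitem{dbkm}
de Berg, M., Kisfaludi-Bak, S., Mehr, M.: On one-round discrete Voronoi games.
arXiv:1902.09234 (2019)

\bibitem{dbvw}
de Berg, M., van Wordragen, G.: Improved bounds for discrete Voronoi games.
arXiv:2602.16518 (2026)

\bibitem{black}
Black, D.: On the rationale of group decision-making. J. Political Economy
\textbf{56}, 23--34 (1948)

\bibitem{charikar}
Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A., Wang, K.: Six candidates
are often enough to win a voter majority. In: Proc. STOC (2025)

\bibitem{cheong}
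Cheong, O., Har-Peled, S., Linial, N., Matou\v{s}ek, J.: The one-round Voronoi
game. Discrete Comput. Geom. \textbf{31}, 125--138 (2004)

\bibitem{durier}
Durier, R.: Continuous location theory under majority rule. Math. Oper. Res.
\textbf{14}, 258--274 (1989)

\bibitem{hansenlima}
Hansen, A.B., Lima, \AA.: The structure of finite dimensional Banach spaces with
the 3.2.\ intersection property. Acta Math. \textbf{146}, 1--23 (1981)

\bibitem{hansenthisse}
Hansen, P., Thisse, J.-F.: Outcomes of voting and planning: Condorcet, Weber and
Rawls locations. J. Public Economics \textbf{16}, 1--15 (1981)

\bibitem{hatzl}
Hatzl, J., Karrenbauer, A.: A combinatorial algorithm for the 1-median problem
in $\Rone^d$ with the Chebyshev norm. Oper. Res. Lett. \textbf{38}, 383--385
(2010)

\bibitem{jmw}
Jiang, Z., Munagala, K., Wang, K.: Approximately stable committee selection. In:
Proc. STOC (2020)

\bibitem{maharaj}
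Maharaj, T.: The facility advantage in the one-round discrete Voronoi game on a
line. arXiv:2609.24936 (2026)

\bibitem{micha}
Micha, E., Shah, N.: Proportionally fair clustering revisited. In: Proc. ICALP
(2020)

\bibitem{plott}
Plott, C.R.: A notion of equilibrium and its possibility under majority rule.
Amer. Economic Review \textbf{57}, 787--806 (1967)

\bibitem{rae}
Rae, D.W., Daudt, H.: The Ostrogorski paradox: a peculiarity of compound
majority decision. European J. Political Research \textbf{4}, 391--398 (1976)

\bibitem{nets}
Small weak $\varepsilon$-nets in the plane: the exact constant for three points
is $1/2$, and tighter bounds for more. Preprint, arXiv:2612.43873

\bibitem{snl}
Song, H., Nguyen, T., Lin, Y.-S.: A few good choices. Preprint (2025)

\bibitem{wendell}
Wendell, R.E., Thorson, S.J.: Some generalizations of social decisions under
majority rule. Econometrica \textbf{42}, 893--912 (1974)

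\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:structure}}
\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:pair}]
Take $q:=(ta+sb)/(s+t)$. Then $\|q-a\|=\frac{s}{s+t}\|a-b\|<s$, and in the same
way $\|q-b\|<t$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:proj}]
Let $\pi$ be the projection. For $v\in Y$ and $p\in X$ we have
$\|v-\pi p\|=\|\pi(v-p)\|\le\|v-p\|$. So every voter that a reply $Q\subseteq Y$
wins against $\pi(P)$ is also won against $P$. Player $\QQ$ can therefore answer
$P$ in $X$ with its best reply to $\pi(P)$ in $Y$. Orthogonal projections give
the last claim. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:shadow}]
(a) The nearest point $q$ satisfies $\langle v-q,p-q\rangle\le0$ for all
$v\in\conv S$. Expanding $|v-p|^2=|(v-q)-(p-q)|^2$ gives the inequality. If
$p\notin\conv S$, then $q\ne p$, so $q$ is strictly closer than $p$ to every
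voter of $S$.

(b) By (a) we may assume $p\in\conv S$. Let $u$ be a position at which $p$ has a
positive barycentric coordinate, and let $S'$ be $S$ without the voters at $u$.
If $S'$ is empty, there is nothing to prove. Otherwise $p\notin\conv S'$,
because barycentric coordinates are unique, and (a) applies to $S'$. \qed
\end{proof}

\end{document}
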